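\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ep}[1]{\epsilon^{(#1)}}
\newcommand{\one}{\mathbf{1}}

\title{Game-to-Real Gap: Sharp Bounds under Shock Misspecification in Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that plans by solving a game relies on its own estimate of that game, and the estimates of different agents rarely agree. The resulting excess of realized over predicted cost is the game-to-real gap of Ferguson, Maheshwari, Wu, and Sastry, who bounded it in strongly monotone quadratic network games with heterogeneous shock forecasts. We show that their bound can be multiplied by $\min\{c(\sigma),\sigma+d\}$. Here $d$ is the player's weighted degree in the network $P$, $\sigma$ is the least singular value of $I-P$, and $c(\sigma)$ is the median of $1/\sqrt2$, $\sigma$, and $1$. For every $\sigma$, the constant $c(\sigma)$ is the best one independent of the network, and for every attainable pair $(\sigma,d)$ the new bound is within a factor of two of the worst case. On symmetric networks it remains valid under convex local constraints that allow the zero action. On directed networks, such constraints can break even the earlier bound. We also characterize exactly the worst gap in any fixed quadratic game. Finally, for scalar actions and small $\sigma$, we show that the largest normalized gap of a player with $k$ neighbors has order $\sigma^{-2}+\sqrt{k}\,\sigma^{-1}$ under strategic complements, but reaches order $k\sigma^{-2}$ under strategic substitutes.
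\end{abstract}

\section{Introduction}
Firms choosing production levels and storage operators scheduling their output often commit to a plan before seeing what anyone else does. One way to form such a plan is to estimate the game, compute its equilibrium, and carry out one's own part. Agents with different data compute different equilibria, so each may pay a cost that it did not anticipate. A designer who wants to budget for this error needs a guarantee that is not much larger than the error can really be.

Ferguson, Maheshwari, Wu, and Sastry~\cite{fmws} named this error the \emph{game-to-real gap}. Their main theorem concerns strongly monotone quadratic games with interaction matrix $P$, in which the players' shock forecasts $\ep{j}$ lie within distance $\delta$ of one another. It gives a formula for the gap $\Gamma_i$ of player $i$ and the bound
\begin{equation}\label{eq:old}
\Gamma_i\le\overline\Gamma_i:=\frac{\delta\,\|\ep{i}\|\,d_i}{\sigma^2},
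\end{equation}
where $d_i=\sum_{j\ne i}\|P_{i,j}\|$ and $\sigma=\sigma_{\min}(I-P)$. The proof estimates the player's own action and the deviation of each neighbor separately. These quantities cannot in general be extreme together: the neighbors' forecasts must be close to one another, and the equilibrium condition ties the player's action to theirs. In this work, we determine how much these two restrictions save.

We know of no earlier sharpening of \eqref{eq:old}. Y{\i}ld{\i}r{\i}m, Collins, and Ferguson~\cite{ycf} carry heterogeneous conjectures into model predictive control and give conditions for closed-loop stability. Zhu and Han~\cite{zh} study misspecified learning in linear-quadratic network games, and compare the total costs of Berk--Nash and Nash equilibria. Lipschitz estimates for the equilibrium of one commonly known network game are developed by Parise and Ozdaglar~\cite{po}. Our arguments borrow the variance inequality behind Jung's theorem~\cite{jung}, Kantorovich--Rubinstein duality for vector measures (see~\cite{cio}), and the node-removal identity used in~\cite{bcz}.

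Our contributions are the following. In Section~\ref{sec:large}, we construct games with large gaps (Propositions~\ref{prop:lower} and~\ref{prop:directed}). In Section~\ref{sec:bounds}, we prove our main result (Theorem~\ref{thm:main}). Under the hypotheses of \eqref{eq:old}, it gives
\[
|\Gamma_i|\le\min\{c(\sigma),\ \sigma+d_i\}\,\overline\Gamma_i,
\]
where
\begin{equation}\label{eq:c}
c(\sigma):=\begin{cases}
1/\sqrt2,&0<\sigma\le1/\sqrt2,\\
\sigma,&1/\sqrt2\le\sigma\le1,\\
1,&\sigma\ge1.
\end{cases}
\end{equation}
This is a strict improvement whenever $\sigma<1$, and the gain is unbounded as $\sigma,d_i\to0$. The constant $c(\sigma)$ is optimal for each $\sigma$, and no bound in terms of $\delta$, $\|\ep{i}\|$, $\sigma$, and $d_i$ can be smaller than ours by more than a factor of two. For symmetric $P$, the theorem also allows convex constraints and additional convex private costs, provided these are minimized at the zero action.

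We then use more information about the network. Theorem~\ref{thm:fixed} expresses the worst gap in a fixed quadratic game as the cost of a minimum flow, and estimates it in closed form within a factor $\sqrt2$. Theorem~\ref{thm:comp} removes the degree from the $\sigma^{-2}$ term for scalar actions and nonnegative $P$. Corollary~\ref{cor:both} extends the individual bounds to conjectured networks that are close to the player's own. Section~\ref{sec:ex} compares the bounds on examples.

\section{Modeling Heterogeneous Conjectures}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $e_j$ for a coordinate vector. The $(i,j)$ block of a matrix $P$ is $P_{i,j}$ and its $i$th block row is $P_{i,-}$. The vector $v_{-i}$ is $v$ without block $i$. The diameter of a finite family of points is its largest pairwise distance.

We use the planning model of~\cite{fmws}. Each player $j\in N=\{1,\dots,n\}$ has a cost $J_j$ and holds a conjectured game, in which its own cost is correct but the costs of others may not be. It computes a Nash equilibrium $u^{(j)}$ of that game and plays the component $u^{(j)}_j$.

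\begin{definition}[\cite{fmws}]
Let $u^\circ=(u^{(1)}_1,\dots,u^{(n)}_n)$ be the joint action that is played. The \emph{game-to-real gap} of player $i$ is $\Gamma_i:=J_i(u^\circ)-J_i(u^{(i)})$.
\end{definition}

\section{Bounding the Game-to-Real Gap in Network Games}
\subsection{Setup: Network Games with Private Costs}
Player $i$ chooses $u_i\in\R^{m_i}$, and $m=\sum_i m_i$. Given a shock $\epsilon\in\R^m$, its cost is
\[
J_i(u)=\tfrac12\|u_i\|^2+h_i(u_i)-u_i^\top(P_{i,-}u+\epsilon_i).
\]
The commonly known function $h_i:\R^{m_i}\to\R\cup\{+\infty\}$ is closed, proper, convex, and minimized at $0$. It may, for example, be the indicator of a closed convex action set containing $0$. We call the game \emph{quadratic} if all $h_i$ vanish. This is the case treated in~\cite{fmws}.

\begin{assumption}\label{as:mono}
The diagonal blocks of $P$ are zero, and $(P+P^\top)/2\prec I$.
\end{assumption}

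This assumption holds throughout. Its first part is implicit in the equilibrium formula of~\cite{fmws}. Put $A=I-P$, $L=A^{-1}$, and $\mu=\lambda_{\min}((A+A^\top)/2)$. Then $0<\mu\le\sigma$, with $\mu=\sigma$ when $P$ is symmetric. Until Corollary~\ref{cor:both}, all players know $P$, and their forecasts $\ep{1},\dots,\ep{n}\in\R^m$ have diameter at most $\delta>0$.

A joint action $u$ is an equilibrium for the shock $\epsilon$ exactly when
\begin{equation}\label{eq:ne}
\epsilon_j-(Au)_j\in\partial h_j(u_j)\quad\text{for all }j\in N.
\end{equation}
There is a unique solution, because a maximally and strongly monotone operator has a unique zero~\cite{bc}. The zero shock has equilibrium $0$, and in a quadratic game $u=L\epsilon$.

If two shocks differ by $x$ and their equilibria differ by $v$, monotonicity of $\partial h_j$ gives
\begin{equation}\label{eq:mono}
v_j^\top(Av)_j\le v_j^\top x_j\quad\text{for all }j\in N.
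\end{equation}
Summing over $j$ yields $\|v\|\le\|x\|/\mu$. Finally, $u^\circ$ and $u^{(i)}$ agree in block $i$, so
\begin{equation}\label{eq:gap}
\Gamma_i=\sum_{j\ne i}(u^{(i)}_i)^\top P_{i,j}\big(u^{(i)}_j-u^{(j)}_j\big).
\end{equation}

\subsection{Network games that limit any bound}\label{sec:large}
We first ask how far \eqref{eq:old} could possibly be improved. For $\sigma,d>0$, let $\Phi(\sigma,d)$ be the supremum of $\Gamma_i/\overline\Gamma_i$ over quadratic games of any size with $\sigma_{\min}(I-P)=\sigma$ and $d_i=d$, and over forecasts with $\ep{i}\ne0$. Such a game can exist only if $\sigma^2\le1+d^2$, since $\|A^\top z\|^2\le1+d_i^2$ for a unit vector $z$ supported on block $i$. We call $(\sigma,d)$ \emph{attainable} when this inequality holds.

\begin{proposition}\label{prop:lower}
Every attainable pair occurs in a quadratic game, and
\[
\Phi(\sigma,d)\ge\tfrac12\min\{c(\sigma),\sigma+d\}.
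\]
Moreover, $\sup_d\Phi(\sigma,d)\ge c(\sigma)$ for every $\sigma>0$. For $\sigma<1$, games with scalar actions and symmetric, entrywise nonpositive $P$ suffice for both inequalities.
\end{proposition}

Constraints raise a separate difficulty. A player held at the boundary of its action set stops responding, and this can remove feedback that kept $\sigma$ large.

\begin{proposition}\label{prop:directed}
For arbitrary $P$ and $h_j$ as above,
\[
|\Gamma_i|\le\delta\|\ep{i}\|d_i/\mu^2 .
\]
For each $\mu\in(0,1]$, the constant $1$ in this bound is optimal. The ratio $\Gamma_i/\overline\Gamma_i$ is unbounded, already for two players with one interval constraint.
\end{proposition}

Both propositions are proved by explicit constructions in the Appendix.

\subsection{Sharp bounds on the game-to-real gap}\label{sec:bounds}
\subsubsection{Networks with Arbitrary Signs}
Our main theorem matches Proposition~\ref{prop:lower}. By Proposition~\ref{prop:directed}, its symmetry hypothesis cannot be dropped for constrained games.

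\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:mono} holds, that the forecasts have diameter at most $\delta$, and that the game is quadratic or $P$ is symmetric. Then every player $i$ satisfies
\begin{equation}\label{eq:main}
|\Gamma_i|\le\min\big\{c(\sigma),\ \sigma+\|P_{i,-}\|\big\}\,\frac{\delta\|\ep{i}\|d_i}{\sigma^2}.
\end{equation}
Further, $\sup_d\Phi(\sigma,d)=c(\sigma)$ for every $\sigma>0$, and every attainable pair satisfies
\[
\frac12\le\frac{\Phi(\sigma,d)}{\min\{c(\sigma),\sigma+d\}}\le1.
\]
\end{theorem}

The proof rests on a number $t\in[0,1]$ that controls the sensitivity of the neighbors' aggregate action to the shock. Lemma~\ref{lem:geo} shows that small $t$ limits the combined deviation of the neighbors. Lemma~\ref{lem:trade} shows that large $t$ limits the player's own action.

We will use the following standard estimate. Let $w_j\ge0$ sum to one, let $q=\sum_jw_j^2$, and let points $y_j$ have diameter at most $\Delta$ and mean $\bar y=\sum_jw_jy_j$. Then
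\begin{equation}\label{eq:var}
\begin{split}
\sum_jw_j\|y_j-\bar y\|^2&=\tfrac12\sum_{j\ne l}w_jw_l\|y_j-y_l\|^2\\
&\le\tfrac12(1-q)\Delta^2.
\end{split}
\end{equation}

\begin{lemma}\label{lem:geo}
Let $w_j$ and $q$ be as above, and let $t\in[0,1]$. Suppose that vectors $r_j$ have diameter at most $\sqrt2$ and $\|\sum_jw_jr_j\|\le t\sqrt q$. If vectors $y_j$ have norms at most $1$ and diameter at most $1$, then
\[
\Big|\sum_jw_jr_j^\top y_j\Big|\le\frac1{\sqrt{2-t^2}}.
\]
\end{lemma}
\begin{proof}
Let $\bar r,\bar y$ be the weighted means and $V=\sum_jw_j\|y_j-\bar y\|^2$. By \eqref{eq:var}, $V\le(1-q)/2$ and $\sum_jw_j\|r_j-\bar r\|^2\le1-q$. Also $\|\bar y\|^2\le1-V$. Separating the means and applying Cauchy--Schwarz gives
\[
\Big|\sum_jw_jr_j^\top y_j\Big|\le\sqrt{(1-q)V}+t\sqrt{q(1-V)}.
\]
The right side is nondecreasing in $V$ on $[0,1-q]$. Its value at $V=(1-q)/2$ is $f(q)/\sqrt2$, where
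\[
f(q)=1-q+t\sqrt{q(1+q)}.
\]
It remains to show that $(2-t^2)f(q)^2\le2$ on $[0,1]$. Let $\tau=\sqrt{1-t^2}$.

If $\tau\le1/3$, then $f'(1)=3t/\sqrt8-1\ge0$. Since $f$ is concave, $f(q)\le f(1)=\sqrt2\,t$, and $2t^2(2-t^2)\le2$.

If $\tau\ge1/3$, Cauchy--Schwarz gives
\[
t\sqrt{q(1+q)}+\tfrac\tau2\le\sqrt{q(1+q)+\tfrac14}=q+\tfrac12,
\]
so $f(q)\le(3-\tau)/2$. The claim follows from $2-t^2=1+\tau^2$ and the identity
\[
8-(1+\tau^2)(3-\tau)^2=(1-\tau)^2(4\tau-1-\tau^2),
\]
whose right side is nonnegative on $[1/3,1]$.
\end{proof}

\begin{lemma}\label{lem:trade}
Under the hypotheses of Theorem~\ref{thm:main}, let $\sigma<1$ and $u_i^{(i)}\ne0$. Let $z\in\R^m$ equal $u_i^{(i)}/\|u_i^{(i)}\|$ on block $i$ and zero elsewhere, and suppose $g:=P^\top z\ne0$. Then there are a matrix $R$ with $\|R\|\le1$ and points $y^{(1)},\dots,y^{(n)}$ of diameter at most $\delta$ such that $Ry^{(j)}$ and $\sigma u^{(j)}$ agree outside block $i$ for every $j$, and
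\begin{equation}\label{eq:trade}
\sigma^2\|u_i^{(i)}\|^2\le\big(1-(1-\sigma^2)t^2\big)\|\ep{i}\|^2
\end{equation}
with $t=\|R^\top g\|/\|g\|$.
\end{lemma}
\begin{proof}
Put $\rho=\|g\|$. Block $i$ of $g$ is zero, so $z$ and $g/\rho$ are orthonormal.

\emph{Quadratic games.} Take $R=\sigma L$ and $y^{(j)}=\ep{j}$. Let $\xi=R^\top z$, $\zeta=R^\top g/\rho$, and $U=\|\xi\|$, and note that $\|\zeta\|=t$. We have
\[
\xi-\rho\zeta=\sigma L^\top A^\top z=\sigma z.
\]
Thus the pairs $(\xi,\zeta)$ and $(\sigma z,\zeta)$ have the same Gram determinant, and
\[
U^2t^2-(\xi^\top\zeta)^2\le\sigma^2t^2.
\]
Since $\|R\|\le1$, the Gram matrix of $(\xi,\zeta)$ is at most $I$ in the semidefinite order, and so
\[
(\xi^\top\zeta)^2\le(1-U^2)(1-t^2).
\]
Adding the two inequalities gives $U^2\le1-(1-\sigma^2)t^2$. As $\sigma\|u_i^{(i)}\|=\xi^\top\ep{i}$, this proves \eqref{eq:trade}.

\emph{Symmetric networks.} Let two shocks differ by $x$ and their equilibria by $v$. Set $\pi=P_{i,-}v$ and $\nu=(1+\sigma)/(1-\sigma)$. Evaluating $A-\sigma I\succeq0$ at the vector with blocks $\pi/(1-\sigma)$ and $v_{-i}$ gives
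\[
v_{-i}^\top A_{-i,-i}v_{-i}\ge\sigma\|v_{-i}\|^2+\frac{\|\pi\|^2}{1-\sigma}.
\]
Summing \eqref{eq:mono} over $j\ne i$ and using symmetry gives
\[
v_{-i}^\top x_{-i}\ge v_{-i}^\top A_{-i,-i}v_{-i}-v_i^\top\pi.
\]
Together with $\|x_{-i}-\sigma v_{-i}\|^2\ge0$, these imply
\begin{equation}\label{eq:others}
\|x_{-i}\|^2\ge\sigma^2\|v_{-i}\|^2+(\nu-1)\|\pi\|^2-2\sigma v_i^\top\pi.
\end{equation}

Let $E$ be any orthogonal projection on $\R^{m_i}$ with $Ev_i=v_i$. Put $\alpha=\|E(x_i+\pi)\|$ and $\beta=\|E\pi\|$. For player $i$, \eqref{eq:mono} reads $\|v_i\|^2\le v_i^\top(x_i+\pi)$, so $\|v_i\|\le\alpha$ and $v_i^\top\pi\le\alpha\beta$. Also $\|\pi\|\ge\beta$ and $\|x_i\|\ge|\alpha-\beta|$. Adding $\|x_i\|^2$ to \eqref{eq:others}, we obtain
\begin{equation}\label{eq:key}
\|x\|^2\ge\sigma^2\|v_{-i}\|^2+\alpha^2-2(1+\sigma)\alpha\beta+\nu\beta^2.
\end{equation}
We apply \eqref{eq:key} twice, using $\nu-(1+\sigma)^2=\nu\sigma^2$ each time.

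First take $E=I$ and minimize the right side over $\alpha$. Since $\beta=\|\pi\|\ge|g^\top v|$,
\begin{equation}\label{eq:lift}
\|x\|^2\ge\sigma^2\big(\|v_{-i}\|^2+\nu(g^\top v)^2\big).
\end{equation}
Define $R=(I+\nu gg^\top)^{-1/2}$ and $y^{(j)}=\sigma R^{-1}\tilde u^{(j)}$, where $\tilde u^{(j)}$ is $u^{(j)}$ with block $i$ set to zero. By \eqref{eq:lift}, the $y^{(j)}$ have diameter at most $\delta$. For this $R$ we have $t^2=1/(1+\nu\rho^2)$.

Next compare $\ep{i}$ with the zero shock, so that $x=\ep{i}$ and $v=u^{(i)}$. Let $E$ project onto the line through $v_i$. Then $\beta=|g^\top v|\le\rho\|v_{-i}\|$, and \eqref{eq:key} gives
\begin{align*}
\|x\|^2&\ge\alpha^2-2(1+\sigma)\alpha\beta+(\nu+\sigma^2/\rho^2)\beta^2\\
&\ge\sigma^2\alpha^2\,\frac{1+\nu\rho^2}{\sigma^2+\nu\rho^2}
=\frac{\sigma^2\alpha^2}{1-(1-\sigma^2)t^2},
\end{align*}
where the second step minimizes over $\beta$. Since $\|u_i^{(i)}\|\le\alpha$, this proves \eqref{eq:trade}.
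\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases the equilibrium is a $(1/\sigma)$-Lipschitz function of the shock. Hence \eqref{eq:gap} gives $|\Gamma_i|\le\|u_i^{(i)}\|d_i\delta/\sigma$. We have $\|u^{(i)}\|\le\|\ep{i}\|/\sigma$, and \eqref{eq:mono} applied to $\ep{i}$ and the zero shock gives
\[
\|u_i^{(i)}\|\le\|\ep{i}_i+P_{i,-}u^{(i)}\|\le\Big(1+\frac{\|P_{i,-}\|}{\sigma}\Big)\|\ep{i}\|.
\]
Therefore $|\Gamma_i|\le\min\{1,\sigma+\|P_{i,-}\|\}\overline\Gamma_i$.

To finish \eqref{eq:main}, we need the factor $c(\sigma)$ for $\sigma<1$. If $u_i^{(i)}=0$ or $g=0$, then $\Gamma_i=0$. Otherwise take $R$, $y^{(j)}$, and $t$ from Lemma~\ref{lem:trade}. Decompose $g$ into its nonzero blocks as
\[
g=D\sum_jw_j\hat g_j,\qquad D=\sum_j\|g_j\|\le d_i,
\]
where $w_j=\|g_j\|/D$ and $\hat g_j\in\R^m$ is a unit vector supported on block $j\ne i$. The $\hat g_j$ are orthonormal. Hence the vectors $r_j=R^\top\hat g_j$ have diameter at most $\sqrt2$, and $\|\sum_jw_jr_j\|=t\|g\|/D=t\sqrt q$. By \eqref{eq:gap},
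\[
\Gamma_i=\frac{D\|u_i^{(i)}\|}{\sigma}\sum_jw_jr_j^\top\big(y^{(i)}-y^{(j)}\big).
\]
Apply Lemma~\ref{lem:geo} with $y_j=(y^{(i)}-y^{(j)})/\delta$, and then \eqref{eq:trade}, to get
\[
|\Gamma_i|\le\overline\Gamma_i\,\sqrt{\frac{1-(1-\sigma^2)t^2}{2-t^2}}.
\]
The fraction is monotone in $t^2\in[0,1]$, with endpoint values $1/2$ and $\sigma^2$. Its square root is thus at most $c(\sigma)$, which proves \eqref{eq:main}. The claims about $\Phi$ follow from $\|P_{i,-}\|\le d_i$ and Proposition~\ref{prop:lower}.
\end{proof}

\subsubsection{A Fixed Network}
A player who knows $P$ and its own forecast can ask for the worst case in that particular game. Let $\Gamma_i^\star$ be the maximum of $\Gamma_i$ over the other players' forecasts, subject to all $n$ forecasts having diameter at most $\delta$. We describe it through the matrices $\mathcal B_{i,j}=L_{i,-}^\top P_{i,j}L_{j,-}$, the Shock Misspecification Centralities of~\cite{fmws}.

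\begin{definition}
Let $a_j=\mathcal B_{i,j}^\top\ep{i}$ for $j\ne i$, and $a_i=-\sum_{j\ne i}a_j$. The \emph{exposure} of player $i$ is $\mathcal E_i=\sum_{j\in N}\|a_j\|$.
\end{definition}

\begin{theorem}\label{thm:fixed}
In a quadratic game,
\begin{equation}\label{eq:flow}
\Gamma_i^\star=\delta\min_f\sum_{j<l}\|f_{jl}\|,
\end{equation}
where the minimum is over vectors $f_{jl}=-f_{lj}\in\R^m$ with $\sum_lf_{jl}=a_j$ for all $j\in N$. Further,
\begin{equation}\label{eq:exposure}
\frac{\delta\,\mathcal E_i}{2}\le\Gamma_i^\star\le\frac{\delta\,\mathcal E_i}{\sqrt2}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:gap}, $\Gamma_i=-\sum_{j\in N}a_j^\top\ep{j}$. The $a_j$ sum to zero, so this linear form is unchanged by a common translation of its arguments. Thus $\Gamma_i^\star/\delta$ is the maximum of $\sum_ja_j^\top y_j$ over families $y$ of diameter at most $1$.

Equation \eqref{eq:flow} is now a finite case of vector Kantorovich--Rubinstein duality~\cite{cio}, whose short proof we include. Give arrays $(z_{jl})_{j<l}$ the norm $\max_{j<l}\|z_{jl}\|$. On the subspace of arrays $z_{jl}=y_j-y_l$, the functional $\sum_ja_j^\top y_j$ is well defined and has norm $\Gamma_i^\star/\delta$. Its linear extensions are exactly the functionals $\sum_{j<l}f_{jl}^\top z_{jl}$ with $f$ feasible, and these have norm $\sum_{j<l}\|f_{jl}\|$. The Hahn--Banach theorem gives \eqref{eq:flow}.

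For \eqref{eq:exposure}, we may assume $\mathcal E_i>0$. Choosing $y_j=a_j/(2\|a_j\|)$, with $y_j=0$ when $a_j=0$, gives the lower bound. For the upper bound, use the weights $w_j=\|a_j\|/\mathcal E_i$ in \eqref{eq:var}:
\[
\sum_ja_j^\top(y_j-\bar y)\le\mathcal E_i\sum_jw_j\|y_j-\bar y\|\le\mathcal E_i/\sqrt2.\qedhere
\]
\end{proof}

The bound \eqref{eq:old} comes from estimating the cost of one feasible flow, namely the one that sends each $a_j$ directly to $i$.

\subsubsection{Strategic Complements}
In \eqref{eq:old} and \eqref{eq:main}, the degree multiplies $\sigma^{-2}$. When all interactions are nonnegative, the two effects separate. The network may be directed here, and the $h_j$ need not vanish.

\begin{theorem}\label{thm:comp}
Let actions be scalar and $P$ entrywise nonnegative. Let $\ell_j=\|L_{j,-}\|$, and let $k_i$ be the number of $j$ with $P_{i,j}>0$. Then
\begin{equation}\label{eq:comp}
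\begin{split}
|\Gamma_i|&\le\delta\|\ep{i}\|\,\ell_i\sum_jP_{i,j}\ell_j\\
&\le\delta\|\ep{i}\|\Big(\frac1{\sigma^2}+\frac{4\sqrt{k_i}}{\sigma}\Big),
\end{split}
\end{equation}
and $\sum_i|\Gamma_i|\le\delta\|L\|_F^2\max_i\|\ep{i}\|$, where $\|\cdot\|_F$ is the Frobenius norm. Conversely, for every $\sigma\le1/4$ and $k\ge2$, some quadratic game of this kind has $k_i=k$, $\|\ep{i}\|=1$, and
\[
\Gamma_i^\star\ge\frac{\delta}{72}\Big(\frac1{\sigma^2}+\frac{\sqrt k}{\sigma}\Big).
\]
\end{theorem}
\begin{proof}
Assumption~\ref{as:mono} forces the Perron eigenvalue of $P$ to be below one, so $L=\sum_{r\ge0}P^r\ge0$. By \eqref{eq:mono}, $|v|\le P|v|+|x|$ entrywise. Hence $|v|\le L|x|$ and $|v_j|\le\ell_j\|x\|$. With \eqref{eq:gap}, this gives the first inequality in \eqref{eq:comp}. The bound on $\sum_i|\Gamma_i|$ follows from $\ell^\top P\ell\le\|\ell\|^2=\|L\|_F^2$.

For $j\ne i$, let $\tilde L_j=L_{j,-}-(L_{j,i}/L_{i,i})L_{i,-}$. By block inversion, this is row $j$ of $(I-P_{-i,-i})^{-1}$ with a zero inserted at position $i$, so it is nonnegative. From $PL=L-I$ we obtain
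\begin{align*}
\textstyle\sum_jP_{i,j}L_{j,i}&=L_{i,i}-1,\\
\textstyle\sum_{j\ne i}P_{i,j}\tilde L_j&=L_{i,-}/L_{i,i}-e_i^\top .
\end{align*}
The last vector is $L_{i,-}/L_{i,i}$ with entry $i$ set to zero. Nonnegative vectors have nonnegative inner products, so Cauchy--Schwarz gives
\[
\sum_{j\ne i}P_{i,j}\|\tilde L_j\|\le\sqrt{k_i}\,\Big\|\sum_{j\ne i}P_{i,j}\tilde L_j\Big\|\le\frac{\sqrt{k_i}\,\ell_i}{L_{i,i}}.
\]
The triangle inequality now yields
\[
\ell_i\sum_jP_{i,j}\ell_j\le\ell_i^2+\sqrt{k_i}\,\ell_i^2/L_{i,i}.
\]
The first term is at most $\sigma^{-2}$. For the second, $H=L+L^\top=L^\top(A+A^\top)L$ is positive definite and $\|H\|\le2/\sigma$. Since $L\ge0$,
\[
\ell_i^2\le\|He_i\|^2\le\|H\|\,H_{i,i}\le4L_{i,i}/\sigma .
\]
This proves \eqref{eq:comp}.

For the converse, let $Z$ be the adjacency matrix of the star on $k$ vertices, divided by $\sqrt{k-1}$. Its extreme eigenvalues are $\pm1$. Set
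\[
P=(1-2\sigma)\,I_k\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}+\sigma Z\otimes I_2 .
\]
Then $A$ is symmetric with least eigenvalue $\sigma$. On the invariant subspace $\R^k\otimes\one_2$, its eigenvalues are at most $3\sigma$. Each coordinate vector projects onto this subspace with norm $1/\sqrt2$, so every $\ell_j\ge1/(3\sqrt2\sigma)$. A center $i$ of either star has $k$ neighbors and
\[
d_i=1-2\sigma+\sigma\sqrt{k-1}\ge(1+\sigma\sqrt k)/2.
\]
With $\ep{i}=L_{i,-}^\top/\ell_i$, \eqref{eq:exposure} gives $\Gamma_i^\star\ge\frac\delta2\ell_i\sum_jP_{i,j}\ell_j\ge\delta d_i/(36\sigma^2)$.
\end{proof}

Strategic substitutes behave differently. For $\sigma<1$ and $d=k(1-\sigma)$, the construction for Proposition~\ref{prop:lower} gives a player with $k$ neighbors and a gap of at least $\delta\|\ep{i}\|\,k(1-\sigma)/(3\sigma^2)$.

\subsubsection{Misspecified Networks and Shocks}
The explicit bound for misspecified networks in~\cite{fmws} assumes that all conjectured matrices are multiples of one matrix. Treating a network error as an additional shock error lets us avoid that restriction.

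\begin{corollary}\label{cor:both}
Let each player $j$ conjecture a shock $\ep{j}$ and a matrix $P^{(j)}$ satisfying Assumption~\ref{as:mono}. Fix $i$, and compute all network quantities from $P:=P^{(i)}$. Suppose that the shocks have diameter at most $\delta$ and that $\|P^{(j)}-P\|\le\eta<\sigma$ for all $j$. If $P$ and the $h_j$ meet the hypotheses of Theorem~\ref{thm:main} (respectively, Theorem~\ref{thm:comp}), then \eqref{eq:main} (respectively, \eqref{eq:comp}) holds with $\delta$ replaced by
\[
\delta'=\delta+\frac{2\eta\,(\|\ep{i}\|+\delta)}{\sigma-\eta}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:ne}, $u^{(j)}$ is the equilibrium for the matrix $P$ and the shock $\tilde\epsilon^{(j)}=\ep{j}+(P^{(j)}-P)u^{(j)}$. Player $i$'s cost is correct in its own model and $\tilde\epsilon^{(i)}=\ep{i}$, so these shocks produce the same $\Gamma_i$. In each case the equilibrium map of $P$ is $(1/\sigma)$-Lipschitz, which gives
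\[
\sigma\|u^{(j)}\|\le\|\ep{i}\|+\delta+\eta\|u^{(j)}\|.
\]
Hence the $\tilde\epsilon^{(j)}$ have diameter at most $\delta'$.
\end{proof}

\subsection{Worked Examples}\label{sec:ex}
All three examples are quadratic games with scalar actions, $\sigma=0.01$, and $\delta=\|\ep{i}\|=1$.

\subsubsection{Equal Degrees with Opposite Signs}
Take $101$ players with $P_{i,j}=-0.99$ for $i\ne j$. Then $d_i=99$ and \eqref{eq:old} gives $990{,}000$. Theorem~\ref{thm:main} gives less than $701{,}000$, and the forecasts in the Appendix (with $k=100$, $\theta=1$) produce a gap above $696{,}000$.

Now take the center of an undirected star with $10^4$ leaves and weights $0.0099$. It has the same $\sigma$ and $d_i$, so \eqref{eq:old} is unchanged. Theorem~\ref{thm:comp}, however, bounds its gap by $50{,}000$.

\subsubsection{Many Weak Links}
Take $101$ players with $P_{i,j}=0.0099$ for $i\ne j$. Here \eqref{eq:old} gives $9900$, and Theorem~\ref{thm:main} gives less than $1080$. Since $99.9<\ell_j^2<100$, the first inequality in \eqref{eq:comp} gives less than $99$. This is nearly attained. If $\ep{i}$ is parallel to $L_{i,-}^\top$ and all other players share one forecast, the gap can equal $\ell_i\|L_{i,-}-e_i^\top\|>98$.

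\section{Conclusion}
For strongly monotone quadratic network games, we found the optimal constant in the shock misspecification bound of~\cite{fmws} at every value of $\sigma$, and the dependence on $\sigma$ and the degree up to a factor of two. The bound extends to convex private costs minimized at zero when the network is symmetric. Strategic complements with scalar actions admit a stronger guarantee for highly connected players. The exact value of $\Phi(\sigma,d)$ at a general attainable pair remains open, as does the corresponding question for dynamic games.

\begin{thebibliography}{9}
\bibitem{fmws} B.~L. Ferguson, C.~Maheshwari, M.~Wu, and S.~Sastry, ``Game-to-real gap: Quantifying the effect of model misspecification in network games,'' arXiv:2601.16367, 2026.
\bibitem{ycf} A.~Y{\i}ld{\i}r{\i}m, B.~Collins, and B.~L. Ferguson, ``Stability despite misalignment: Model predictive game controllers with objective misspecifications,'' arXiv:2604.08303, 2026.
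\bibitem{zh} Q.~Zhu and Z.~Han, ``Learning, misspecification, and cognitive arbitrage in linear-quadratic network games,'' arXiv:2603.17157, 2026.
\bibitem{po} F.~Parise and A.~Ozdaglar, ``A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis,'' \emph{Games and Economic Behavior}, vol.~114, pp.~47--82, 2019.
\bibitem{jung} H.~Jung, ``Ueber die kleinste Kugel, die eine r\"aumliche Figur einschliesst,'' \emph{J. Reine Angew. Math.}, vol.~123, pp.~241--257, 1901.
\bibitem{cio} K.~J. Ciosmak, ``Leaves decompositions in Euclidean spaces and optimal transport of vector measures,'' arXiv:1905.02182, 2019.
\bibitem{bcz} C.~Ballester, A.~Calv\'o-Armengol, and Y.~Zenou, ``Who's who in networks. Wanted: The key player,'' \emph{Econometrica}, vol.~74, no.~5, pp.~1403--1417, 2006.
\bibitem{bc} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, 2011.
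\end{thebibliography}

\section*{Appendix}
All actions below are scalar. Players are numbered from $0$, and we evaluate the gap of player $0$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{The network for $\sigma<1$.} Set
\[
k=\Big\lceil\frac d{1-\sigma}\Big\rceil,\qquad\theta=\frac d{k(1-\sigma)}\le1,\qquad s=k\theta^2 .
\]
On $1+k+M$ players, with $M\ge1$, define
\begin{gather*}
b=(1,\ \theta\one_k,\ 0_M),\qquad b'=(0,\ \sqrt{1-\theta^2}\,\one_k,\ \one_M),\\
B=\sigma I+(1-\sigma)bb^\top,\qquad A=B+(1-\sigma)b'b'^\top .
\end{gather*}
The matrix $A$ is symmetric and entrywise nonnegative, with unit diagonal and least eigenvalue $\sigma$. So $P=I-A$ is nonpositive and satisfies Assumption~\ref{as:mono}. The neighbors of player $0$ are $1,\dots,k$, each with $P_{0,j}=-d/k$, and hence $d_0=d$.

Let $r_j=\sigma B^{-1}e_j$ for $0\le j\le k$. These vectors are supported on the first $k+1$ coordinates and do not depend on $M$. The Sherman--Morrison formula gives
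\[
B^{-1}e_j-Le_j=\frac{(1-\sigma)(e_j^\top B^{-1}b')\,B^{-1}b'}{1+(1-\sigma)b'^\top B^{-1}b'} .
\]
The numerator has norm $O(\sqrt M)$, and the denominator is at least $(1-\sigma)M/\sigma$. Thus $\|\sigma Le_j-r_j\|\to0$ as $M\to\infty$.

\emph{The forecasts.} For some $\kappa\in(0,1)$,
\[
(\sigma B^{-1})^2=I-\kappa\,bb^\top/(1+s).
\]
Put $U=\|r_0\|$, $\bar r=\frac1k\sum_{j=1}^kr_j$, and $t=\sqrt k\,\|\bar r\|$. The last display gives
\[
U^2\ge\frac s{1+s},\qquad t^2\ge\frac1{1+s}\ge\frac1{1+k}.
\]
It also shows, for $1\le j,l\le k$, that $r_j-\bar r$ is orthogonal to $\bar r$, that $\|r_j-\bar r\|^2=1-1/k$, and that $\|r_j-r_l\|^2=2$ when $j\ne l$. Next, $r_0+d\bar r=\sigma B^{-1}Be_0=\sigma e_0$, and $e_0^\top r_0\ge\sigma/B_{0,0}=\sigma$ because $B\succ0$. Expanding $\|r_0-\sigma e_0\|^2$ therefore gives
\begin{equation}\label{eq:U}
U^2\ge\sigma^2+d^2t^2/k .
\end{equation}

The vectors
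\[
y_j=\frac{r_j-\bar r}{\sqrt2}+\sqrt{\frac{k+1}{2k}}\,\frac{\bar r}{\|\bar r\|},\qquad1\le j\le k,
\]
have unit norms and unit pairwise distances. They satisfy
\[
r_j^\top y_j=W:=\frac{k-1+t\sqrt{k+1}}{k\sqrt2}\ge\frac1{\sqrt2}.
\]
Take $\ep{0}=r_0/U$ and $\ep{j}=\ep{0}+\delta y_j$ for $1\le j\le k$, and let the remaining players forecast $\ep{0}$. By \eqref{eq:gap}, $\Gamma_0\to\delta dUW/\sigma^2$ as $M\to\infty$. Hence $\Phi(\sigma,d)\ge UW$.

\emph{The two inequalities.} If $s\ge1/3$, then $U\ge\max\{\sigma,1/2\}$, and so $UW\ge c(\sigma)/2$. If $s<1/3$, then $k=1$, because $k\ge2$ forces $s>(k-1)^2/k\ge1/2$. In that case $W=t$ and $t^2\ge3/4$, and \eqref{eq:U} gives
\[
(\sigma+d)^2\le(\sigma^2+d^2t^2)(1+t^{-2})\le\tfrac{28}9(UW)^2 .
\]
Thus $UW\ge(\sigma+d)/2$, which completes the first inequality.

As $d\to\infty$, we have $s\to\infty$ and $\liminf UW\ge1/\sqrt2$. As $d\to0$, we have $W=t\to1$ and $\liminf UW\ge\sigma$. This proves the second inequality.

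\emph{The case $\sigma\ge1$.} Let $0<\beta\le d$. In a sufficiently large even dimension, choose a nonnegative unit vector $p\perp e_0$ whose entries sum to $d/\beta$. Complete $e_0,p$ to an orthonormal basis and rotate consecutive pairs through a right angle. This gives an orthogonal skew-symmetric $K$ with $K^\top e_0=p$.

The matrix $P=\beta K$ satisfies Assumption~\ref{as:mono} and has $d_0=d$. The matrix $\sqrt{1+\beta^2}\,L$ is orthogonal; denote its rows by $r_j^\top$. The forecasts $\ep{0}=r_0$ and $\ep{j}=r_0-\delta r_j/\sqrt2$ for $j\ne0$ give
\[
\Gamma_0=\frac{\delta d}{\sqrt2\,(1+\beta^2)}.
\]
If $\beta=d$, player $0$ has a single neighbor $j$. Letting that neighbor forecast $r_0-\delta r_j$ and everyone else forecast $r_0$ removes the factor $\sqrt2$.

For $\sigma>1$, the choice $\beta=\sqrt{\sigma^2-1}$ proves both inequalities. For $\sigma=1$, add an isolated player, which makes the least singular value equal to $1$. Then let $\beta\to0$, with $d$ fixed for the first inequality and with $d=\beta$ for the second.
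\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:directed}]
The upper bound follows from \eqref{eq:gap}, since the equilibrium map is $(1/\mu)$-Lipschitz and sends $0$ to $0$.

For optimality, take players $0,\dots,M+2$ and $T\ge1$, and define
\begin{gather*}
u=e_0-\frac1M\sum_{j=2}^{M+1}e_j,\qquad v=e_1-\frac1M\sum_{j=3}^{M+2}e_j,\\
\omega=e_0+Me_2,\\
A=\mu I+(1-\mu)\one\one^\top+T(e_1\omega^\top-\omega e_1^\top).
\end{gather*}
Then $A$ has unit diagonal, its symmetric part has least eigenvalue $\mu$, and $Au=\mu u$ and $Av=\mu v-T\omega$. Also $P_{0,1}=T-1+\mu$ and $d_0=T+M(1-\mu)$.

Constrain player $0$ to $[0,1]$ and player $2$ to $[-1/M,0]$. For $\eta>0$, put
\[
\epsilon'=\mu u+\eta TM(e_0-e_2),\qquad\epsilon=\epsilon'+\eta\mu v .
\]
We have $\epsilon'-Au=\eta TM(e_0-e_2)$ and $\epsilon-A(u+\eta v)=\eta T(M+1)e_0$. By \eqref{eq:ne}, the equilibria for $\epsilon'$ and $\epsilon$ are $u$ and $u+\eta v$. Let player $1$ forecast $\epsilon'$ and all others forecast $\epsilon$. Then $\delta=\eta\mu\|v\|$ and $\Gamma_0=\eta P_{0,1}$, so
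\[
\lim_{\eta\to0}\frac{\mu^2\,\Gamma_0}{\delta\|\epsilon\|d_0}=\frac{P_{0,1}}{d_0\,(1+1/M)} .
\]
This tends to $1$ when first $T\to\infty$ and then $M\to\infty$.

For the last claim, take two players with $P_{0,1}=-P_{1,0}=d>0$, so that $\sigma^2=1+d^2$. Constrain player $0$ to $[0,1]$. For $\eta\ge0$, the shock $(1,d+\eta)$ has equilibrium $(1,\eta)$. The forecasts $\ep{0}=(1,d+\delta)$ and $\ep{1}=(1,d)$ give $\Gamma_0=\delta d$. Hence $\Gamma_0/\overline\Gamma_0\to\sqrt{1+d^2}$ as $\delta\to0$, and $d$ is arbitrary.
\end{proof}

\end{document}
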